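# A Short Proof that Explanation in Credal Polytrees is $\Sigma_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Cozman proved that the maximin versions of most probable explanation with evidence and of maximum a posteriori are $\Sigma_2^p$-complete, both in credal polytrees and in credal networks of bounded induced width. This paper gives a short proof of their theorem. The reduction places the threshold at a trivial lower bound on the posterior probability, so that only the case of equality has to be examined. It needs no small parameter and no gap estimate.

## 1 Introduction

This paper revisits the $\Sigma_2^p$-completeness of explanation in credal networks [de Campos and Cozman, 2005, Theorem 7]. The problem is a game: a maximizer picks an explanation $z$ of the evidence $e$, and a minimizer then picks a distribution $P$ to make $P(z|e)$ small.

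The original proof, the only earlier one known to us, works out optimal play in a network built from a quantified formula. It determines the form of the best explanation, tunes a parameter $\varepsilon$ so that the minimizer must copy the maximizer's truth values, and then separates true from false formulas by two estimates of $P(e)$.

All three steps can be dropped. We choose the threshold $r$ so that every explanation of positive lower probability satisfies
$$P(z|e)\;\ge\;P(z,e)\;\ge\;r .$$
The minimizer therefore wins only by making both inequalities tight. The second is tight exactly when the minimizer copies the maximizer's truth values, and the first exactly when the minimizer falsifies the formula.

Several ingredients are borrowed. The chain that tests a random clause is from [Park and Darwiche, 2004, Theorem 7], who point to similar reductions such as that of [Papadimitriou and Tsitsiklis, 1987]. De Campos and Cozman already steer the minimizer through the probability of the explanation, and hide the universal variables behind a dummy category. An equality test of a related kind is used for regret in robust Markov decision processes by [Engelen *et al.*, 2026, Lemma 36]. Our contribution is to record the existential choices in *two* dummy categories, separate from the truth values. This lets $P(e)$ equal one exactly, and so makes the threshold above usable. For later work on credal inference, see [Mauá *et al.*, 2014; Mauá and Cozman, 2020].

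Sections 2 and 3 fix the models and the problems. Section 4 gives the proof, and Section 5 concludes.

## 2 Bayesian and Credal Networks

Variables are categorical and numbers are rational. A Bayesian network attaches to each node of a directed acyclic graph one distribution for each configuration of its parents. The product of these distributions is its joint distribution.

**Definition** A *credal network* attaches instead a polytope of distributions, given by vertices or by inequalities, to each node and parent configuration. A *selection* $\sigma$ picks one vertex from every polytope, and so gives a Bayesian network with joint distribution $P_\sigma$. Under strong independence, the credal network represents the convex hull of the $P_\sigma$.

The lower probability $\underline P(q|e)$ is the minimum of $P(q|e)$ over the members of this hull with $P(e)>0$. Conditioning a mixture gives a mixture of the conditionals, so
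$$\underline P(q|e)=\min\{P_\sigma(q|e): P_\sigma(e)>0\}.$$
The upper probability $\overline P(q|e)$ is the corresponding maximum.

De Campos and Cozman use the prefix `BIW` for networks whose degree and induced width are logarithmic in the input size $s$, and `PT` for the polytrees among them. Their membership proof and ours use the same single property of these classes:

> **(T)** In a Bayesian network of the class, the probability of any partial instantiation can be computed in polynomial time.

All polytrees have this property [Pearl, 1988]. In general, variable elimination takes time $d^{O(w)}\mathrm{poly}(s)$, where $w$ is the induced width of the moral graph and $d\ge2$ bounds the number of categories [Dechter, 1996; Amir, 2001]. This is polynomial for logarithmic $w$ and bounded $d$, and for bounded $w$ and arbitrary $d$.

As in the original paper, `BIW` is understood so that (T) holds. (With logarithmic width and unbounded $d$, or with logarithmic width measured before moralization, the elimination bound is only quasi-polynomial, and neither membership proof applies.) Our hard instances are polytrees of degree at most three with $w=2$, so hardness does not depend on this reading.

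## 3 Reasoning

Each problem takes a credal network over variables $\mathbb X$, evidence $E=e$ and a rational $r$. The answer is negative if $e$ has probability zero under every selection.

**Definition** `CN-MAP`: given also $Q\subseteq\mathbb X\setminus E$, decide whether some instantiation $q$ of $Q$ has $\underline P(q|e)>r$.

**Definition** `CN-MPEe` is the case $Q=\mathbb X\setminus E$. An instantiation of $\mathbb X\setminus E$ is called an *explanation*.

**Definition** `CN-Pr`: given also a category $q$ of one unobserved variable, decide whether $\overline P(q|e)>r$.

## 4 Complexity results

Besides (T), the proof uses only the $\Sigma_2^p$-completeness of the following problem [Stockmeyer, 1976; Wrathall, 1976]:

*Given a DNF formula $\phi=T_1\vee\dots\vee T_m$ in $n$ Boolean variables and an integer $k\le n$, is there $a\in\{0,1\}^n$ such that $\phi(b)$ is true for every $b\in\{0,1\}^n$ that agrees with $a$ in the first $k$ positions?*

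**Theorem 1** *Each of* `PT-CN-MPEe`, `BIW-CN-MPEe`, `PT-CN-MAP` *and* `BIW-CN-MAP` *is $\Sigma_2^p$-complete.*

**Proof** *Membership.* An instance is positive exactly when there are $q$ and a selection $\tau$ with $P_\tau(e)>0$ such that every selection $\sigma$ has $P_\sigma(e)=0$ or $P_\sigma(q,e)>rP_\sigma(e)$. Selections have polynomial size and are recognizable in polynomial time. By (T), this is a $\Sigma_2^p$ condition.

*Hardness.* It suffices to reduce the problem above to `PT-CN-MPEe`, which is a special case of the other three. We use the polytree of Figure 1.

```
         X_1      X_2               X_n
          |        |                 |
          v        v                 v
S_0 ---> S_1 ---> S_2 ---> ... ---> S_n
```

Figure 1: The graph of the reduction.

Each $X_i$ has four categories: the truth values $0,1$ and two *markers* $*_0,*_1$. A marker satisfies no literal. The credal set of $X_i$ has two vertices, indexed by $t\in\{0,1\}$ and given in Table 1.

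| | $X_i=t$ | $X_i=1-t$ | $X_i=*_t$ | $X_i=*_{1-t}$ |
|---|:-:|:-:|:-:|:-:|
| $i\le k$ | $1/4$ | $0$ | $1/4$ | $1/2$ |
| $i>k$ | $1/2$ | $0$ | $1/4$ | $1/4$ |

Table 1: Vertex $t$ of the credal set of $X_i$.

The root $S_0$ is uniform on $\{0,\dots,m\}$. The other $S_i$ have the same categories and are deterministic. If $S_{i-1}=c\ne0$ and $X_i$ satisfies all literals of $T_c$ on the $i$th variable (there may be none), then $S_i=c$. Otherwise $S_i=0$. The evidence $e$ is $S_n=0$, and the threshold is
$$r=\frac{1}{(m+1)\,4^{n}} .$$
The construction takes polynomial time. A selection is just a vector $b\in\{0,1\}^n$, and $P_b(e)\ge P_b(S_0=0)>0$.

First consider the evidence. It fails exactly when $S_0=c\neq0$ and $X=(X_1,\dots,X_n)$ satisfies $T_c$. Under $P_b$, each $X_i$ is either $b_i$ or a marker, so any term satisfied by $X$ is satisfied by $b$. Conversely, the event $\{S_0=c,\,X=b\}$ has positive probability for every $c$. Hence
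$$P_b(e)<1\iff\phi(b)\text{ is true}. \tag{1}$$

Now consider an explanation $z$. If $z$ gives some $X_i$ a truth value, then $\underline P(z|e)=0$, because the opposite vertex can be selected. The same holds if $(z,e)$ violates the rule for some $S_i$. Every remaining explanation has $X=(*_{a_1},\dots,*_{a_n})$ for some $a\in\{0,1\}^n$, and every $a$ occurs, as we may set all $S_i$ to $0$. For such an explanation, Table 1 gives $P_b(z,e)=r\,2^{h}$, where $h$ counts the indices $i\le k$ with $a_i\ne b_i$. Thus
$$P_b(z|e)=r\cdot 2^{h}\cdot\frac1{P_b(e)} . \tag{2}$$

The last two factors are at least one. By (1), then, $P_b(z|e)>r$ exactly when $h>0$ or $\phi(b)$ is true. So $\underline P(z|e)>r$ exactly when $\phi(b)$ is true for every $b$ that agrees with $a$ in the first $k$ positions. The two instances have the same answer. $\square$

**Remark** The hard instances of the original proof use only probability intervals. Theorem 1 does not ask for this, but a small change provides it. Give each $X_i$ the categories $0,1,*$. For $i>k$, require only $P(X_i=*)=1/2$. For $i\le k$, add a uniform binary root $A_i$ as the parent of $X_i$, and require $P(X_i=*|A_i=t)\ge1/2$ and $P(X_i=1-t|A_i=t)=0$. Put $r=2^{-n-k}/(m+1)$.

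A selection now amounts to choosing the sets $V_i$ of truth values that the $X_i$ can take. These are arbitrary for $i\le k$ and singletons for $i>k$. An explanation of positive lower probability has all $X_i=*$, with arbitrary values $A_i=a_i$. It satisfies (2), with $h$ counting the $i\le k$ for which $a_i\notin V_i$. Its posterior therefore equals $r$ exactly when $h=0$ and $\phi$ is false throughout $V_1\times\dots\times V_n$. Such sets exist exactly when some extension of $a_1,\dots,a_k$ falsifies $\phi$.

The network of Theorem 1 also yields the complexity of belief updating [de Campos and Cozman, 2005, Theorem 3].

**Corollary 2** *Both* `PT-CN-Pr` *and* `BIW-CN-Pr` *are NP-complete.*

**Proof** For membership, guess a selection and apply (T). For hardness, let $\phi$ be the negation of a given CNF formula, and build the network of Theorem 1 with $k=0$ and no evidence. If $\phi(b)$ is false, then $P_b(S_n=0)=1$ by (1). If $b$ satisfies $T_c$, then $P_b(S_n\ne0)\ge P_b(S_0=c,X=b)\ge r$. Hence $\overline P(S_n=0)>1-r$ exactly when the CNF formula is satisfiable. $\square$

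## 5 Conclusion

The $\Sigma_2^p$-hardness of explanation in credal polytrees can be read off identity (2). One factor exceeds one when the minimizer departs from the maximizer's assignment, and the other when the formula is true. Their sizes never have to be compared. The hard instances have a single observation, of positive lower probability, and their imprecision is confined to root nodes with two vertices each, whose entries are $0$, $1/4$ and $1/2$.

## References

[Amir, 2001] E. Amir. Efficient approximation for triangulation of minimum treewidth. In *Conf. on Uncertainty in Artificial Intelligence*, 2001. arXiv:1301.2253.

[de Campos and Cozman, 2005] C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. In *Int. Joint Conf. on Artificial Intelligence*, pp. 1313–1318, 2005.

[Dechter, 1996] R. Dechter. Bucket elimination: A unifying framework for probabilistic inference. In *Conf. on Uncertainty in Artificial Intelligence*, pp. 211–219, 1996.

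[Engelen *et al.*, 2026] K. Engelen, S. Junges, G. A. Pérez, and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

[Mauá and Cozman, 2020] D. D. Mauá and F. G. Cozman. Thirty years of credal networks: Specification, algorithms and complexity. *Int. Journal of Approximate Reasoning*, 126:133–157, 2020.

[Mauá *et al.*, 2014] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: New complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Park and Darwiche, 2004] J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21:101–133, 2004.

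[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Stockmeyer, 1976] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[Wrathall, 1976] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
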